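# How Much Exploration Does Weight Decay Require? A Third-Moment Law for Convex Deep Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic $Q$-learning with convex optimization refits a two-layer ReLU network, to global optimality and with weight decay $\rho$, on the actions that the previous network preferred. We ask how much exploration this loop needs in order to hold an action in the interior of the action set. Without exploration it cannot do so: for all targets and all $\rho$, the network fitted to an episode in general position is concave around one of the visited points. For generic smooth problems with finitely many states and one continuous input, we determine the required amount. It is measured by the third absolute moment of the perturbation $\xi$ added to the greedy action, and the threshold is
$$\mathbb E|\xi|^3\asymp\rho .$$
Below the threshold, no balanced exploration law allows all greedy actions to remain strict local minimizers. Above it, an explicit law takes the iteration geometrically fast, from any initial network and for every discount factor, to within $\mathcal O(\rho^{2/3})$ of the optimal value.

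## 1. Introduction

### 1.1. Background

Let a system $x_{t+1}=f(x_t,u_t)$ have stage cost $c$, discount factor $\gamma<1$ and admissible actions $\mathcal U=\{u:|u|\le c_u\}$. Its optimal $Q$-function solves
$$Q^\star(x,u)=c(x,u)+\gamma\min_{u_+\in\mathcal U}Q^\star(f(x,u),u_+).$$
Gattami (2024) proposed to learn $Q^\star$ by running the greedy controller for one episode, fitting a two-layer ReLU network to that episode through a convex program, and moving the weights towards the solution. That paper asserts convergence to within $\mathcal O(\rho)$ of the optimal weights, under an excitation condition on the second moments of the data.

At a fixed point of this method, every training point lies at the bottom of a valley of the network, since its action is greedy. The network is also the cheapest way to fit these points, and nothing in the data pays for the walls of the valleys. Can both properties hold at once? If not, how strongly must the actions be perturbed?

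### 1.2. Related Work

The closest earlier result is that of de Farias and Van Roy (2000). They show that approximate value iteration with linear features can lack a fixed point, and that suitable exploration restores one. Mehta and Meyn (2026) show that linear $Q$-learning can have several equilibria even when $Q^\star$ is representable. These negative results concern particular examples. The obstruction below applies to every nondegenerate problem, and we find the order of the exploration that removes it.

Guarantees for fitted $Q$-iteration assume that the data cover the actions. This holds for the continuous-action analysis of Antos et al. (2007), for the convex two-layer analysis of Gaur et al. (2023), and for the adaptive-data analysis of Haußmann et al. (2026), which keeps a fixed exploration floor. In adaptive control the corresponding assumption is persistent excitation, a second-moment condition (Anderson, 1985; Bradtke et al., 1994). We know of no earlier matching bounds on exploration in terms of weight decay.

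We use the convex formulations of Bach (2017) and Pilanci and Ergen (2020), together with their dual certificates; see also Del Grande et al. (2026). Two further ideas have precedents in one dimension. Samples attract or repel knots according to the sign of the residual (Williams et al., 2019), and the twice-integrated residual of a regularized spline is extremal at its knots (Mammen and van de Geer, 1997).

> **Algorithm 1. Episodic learning with perturbed actions**
>
> 1. Choose $\rho>0$, a network $Q_1$ and scales $\sigma_1,\sigma_2,\dots$
> 2. For $k=1,2,\dots$:
>    - At each state $x_i$, choose $u_i^k\in\arg\min_{u\in\mathcal U}Q_k(x_i,u)$, and let $V_k(x_i)$ be the minimum.
>    - Apply $u_i^k+\xi$, where $\xi$ has the law (4) with scale $\sigma_k$.
>    - Let $Q_{k+1}$ solve (1) with targets $c(x,u)+\gamma V_k(x_+)$.

### 1.3. Contributions

Theorem 1 treats greedy episodes in all state and action dimensions. It shows that refitting destroys a nondegenerate unsaturated controller, by a margin independent of $\rho$.

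Our main results are Theorems 2 and 3, which locate the exploration threshold for one input. For perturbations of size $\sigma$, persistent excitation suggests the condition $\sigma^2\gtrsim\rho$. Comparing the usual regression error $\sqrt\rho$ with the valley depth $\sigma^2$ suggests $\sigma^4\gtrsim\rho$. The correct condition is
$$\sigma^3\gtrsim\rho .$$
The lower bound covers every balanced law, including discrete and heavy-tailed ones. The upper bound is global and uses the greedy minimum over the whole action set.

### 1.4. Notation

| Symbol | Meaning |
|---|---|
| $z=(1,x,u)$ | Input vector, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$ |
| $w_u$ | Action component of a neuron $w$ |
| $\lvert\cdot\rvert$ | Euclidean norm |
| $(a)_+$ | $\max(a,0)$ |
| $\lVert\mu\rVert$, $\mu_\pm$ | Total variation, and positive and negative parts, of a measure |
| $C$ | A positive constant that may change from line to line and never depends on $\rho$ or $\sigma$ |

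## 2. Episodic Learning with Weight Decay and Exploration

A *network* is a function $Q(z)=\int(w^\top z)_+\,d\mu(w)$, where $\mu$ is a finite signed measure on the unit sphere. Its *positive* and *negative neurons* are the points of $\operatorname{supp}\mu_+$ and $\operatorname{supp}\mu_-$. Given a bounded data distribution, a *fit* is a solution of
$$\min_\mu\ \mathbb E\,(Q(z)-y)^2+\rho\|\mu\|. \tag{1}$$
Fits exist by weak compactness.

On a finite episode, merging neurons with the same sign and activation pattern preserves the fitted values and does not increase the norm. Hence every solution of the convex program of Gattami (2024), taken with all activation patterns of the episode, is a fit.

We say that $z_1,\dots,z_T$ are in *general position* if any $R$ of them are linearly independent, where $R$ is the dimension of their span. This definition allows linear controllers.

**Theorem 1.** *Let $z_1,\dots,z_T$ be distinct. There is $\varepsilon>0$ such that the following hold for every fit to $T$ points $z_t'$ with $|z_t'-z_t|\le\varepsilon$, for all targets and all $\rho>0$.*

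*(a) If the $z_t$ are in general position, then for some $t$ the fit is concave in $(x,u)$ on the ball of radius $\varepsilon$ around $z_t$.*

*(b) Fix unit vectors $w_1,\dots,w_M$ such that every $z_t$ lies on exactly $m$ of the hyperplanes $w_l^\perp$, and let $\varepsilon$ depend on them as well. Then some $w_l$ is farther than $\varepsilon$ from every positive neuron of the fit.*

All proofs are given in Section 4.

**Remark 1.** Let $f$ and $Q^\star$ be continuous, fix the initial state and $T$, and suppose that the optimal actions are unique and interior. A network uniformly close to $Q^\star$ generates an episode close to the optimal one $(z_t)$.

In case (a), the next fit attains its minimum over a small action ball at the boundary of that ball. Its uniform distance from $Q^\star$ is therefore at least half the corresponding action gap.

Case (b) is meant for $Q^\star$ that is itself a finite network. Take one positive neuron for each of its positive hyperplanes. A strict interior minimizer lies on at least $m$ of these, since otherwise $Q^\star$ would be locally concave along some line of actions. Lying on exactly $m$ is thus the nondegenerate case.

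With a constant step size, convergence of Gattami's iterates forces the fits to have the same limit. In either case, that limit stays outside a neighborhood of the optimal weights that does not shrink with $\rho$.

We now add exploration. Let $m=1$ and fix distinct states $x_1,\dots,x_N\in\mathbb R^n$. Call interior actions $u_1^\circ,\dots,u_N^\circ$ *generic* if

- any $n+1$ or fewer of the vectors $(1,x_i)$ are linearly independent, and
- any $n+2$ or fewer of the vectors $(1,x_i,u_i^\circ)$ are linearly independent.

For scalar states, this says that no three state-action pairs are collinear.

The data consist of state $x_i$ with probability $\omega_i$, an action $u_i+\xi_i\in\mathcal U$, and a target whose conditional mean at action $u$ is $y_i(u)$. The exploration is *$\Gamma$-balanced* if, for each $i$, each of the numbers $\mathbb E(\xi_i)_+^2$ and $\mathbb E(-\xi_i)_+^2$ is at most $\Gamma$ times the other. Every symmetric law is $1$-balanced.

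**Theorem 2.** *Fix generic actions $u^\circ$ and numbers $L,\Gamma\ge1$. There is $c_0>0$ with the following property. Suppose that $|u_i-u_i^\circ|\le c_0$ and $\|y_i\|_{C^2}\le L$ for all $i$, that the exploration is $\Gamma$-balanced, and that*
$$\sum_i\omega_i\,\mathbb E|\xi_i|^3\le c_0\,\rho. \tag{2}$$
*Then for every fit $Q$ there is an $i$ such that $Q(x_i,\cdot)$ is concave near $u_i$. In particular, the $u_i$ are not all strict local minimizers.*

For the converse, consider a discounted Markov decision process on these states, with costs and transition probabilities that are $C^2$ in $u$. Write $V^\star=\min_uQ^\star$. Assume that the optimal actions $u_i^\star$ are unique and generic, and that $\partial_u^2Q^\star(x_i,u_i^\star)>0$. Then, for some $\kappa>0$,
$$\kappa(u-u_i^\star)^2\le Q^\star(x_i,u)-V^\star(x_i)\le C(u-u_i^\star)^2,\qquad u\in\mathcal U. \tag{3}$$

We run Algorithm 1 in the long-episode limit, so (1) uses exact expectations. The state frequencies may change between episodes, but must stay above a fixed $\omega>0$. On the admissible offsets $v$, the density of $\xi$ is proportional to
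$$\frac1\sigma e^{-v^2/2\sigma^2}+\frac{\sigma^3}{\sigma^2+v^2}. \tag{4}$$
This is Gaussian noise, replaced by Cauchy noise with probability of order $\sigma^2$. Since $\mathcal U$ is bounded, $\mathbb E\xi^2\asymp\sigma^2$ and $\mathbb E|\xi|^3\asymp\sigma^3$.

Put $D_k=\max_i|V_k(x_i)-V^\star(x_i)|$ and $\bar\gamma=(1+\gamma)/2$. Let $A_k$ be the largest distance between any greedy action of $Q_k$ and the optimal action at the same state.

**Theorem 3.** *There are $\sigma_0,K,C>0$, depending only on the problem and $\omega$, with the following property. Let $K\rho\le\sigma^3\le\sigma_0^3$. For any initial network and any integer $k_0\ge C\log(2+D_1)$, run Algorithm 1 with*
$$\sigma_k=\max\{\sigma,\ \sigma_0\bar\gamma^{(k-k_0)_+/2}\}.$$
*Then, for every choice of fits and greedy actions,*
$$D_k+A_k^2\le C\big(\sigma\rho^{1/3}+\bar\gamma^{\,k-k_0}\big),\qquad k\ge k_0. \tag{5}$$

Call episode $k$ *settled* if, at each state $x_i$, every greedy action of $Q_{k+1}$ is within $\sigma_k$ of $u_i^k$.

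**Corollary 4.** *In the setting of Theorem 3 there are $c_1,K_1>0$ such that the following hold for $\sigma\le c_1$.*

- *If $\sigma^3\ge K_1\rho$, all sufficiently late episodes are settled.*
- *If $\sigma^3\le c_1\rho$, no episode with $\sigma_k=\sigma$ and $D_k,A_k\le c_1$ is settled.*

**Remark 2.** At $\sigma=(K\rho)^{1/3}$, the limiting value error in (5) is $\mathcal O(\rho^{2/3})$. Summing (3) along a trajectory shows that the perturbed controller itself is $\mathcal O(\rho^{2/3})$-optimal. We prove that the exploration threshold is sharp, but make no such claim for this accuracy.

## 3. Worked Example

Take the single state $x=0$, with $\gamma=0$ and $c=u^2$. Perturb the optimal action $0$ by a symmetric $\xi$ with $|\xi|\le\sigma$ and $\mathbb E\xi^2>\rho/2$. Put
$$\chi=\operatorname{Cov}(\xi^2,|\xi|)/\rho .$$
For the constant network $Q=\mathbb E\xi^2-\rho/2$, evaluate the certificate (6) below at a neuron with bias $a$ and action weight $b$. By symmetry it equals
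$$\eta=\mathbb E(a+b\xi)_++\rho^{-1}\operatorname{Cov}\big(\xi^2,\max\{|a|,|b\xi|\}\big).$$
If $|a|\ge\sigma|b|$, this is $(a)_+$. Otherwise, Chebyshev's association inequality gives $0\le\eta\le|b|(\sigma+\chi)$. All fits have the same certificate, so for $\chi<1-\sigma$ the constant network is the only fit.

Conversely, (7) below gives $|\mathbb E(y-Q)|\le\rho/2$ and $\mathbb E[(y-Q)|\xi|]\le\rho$ for any fit. Hence
$$\operatorname{Cov}(Q,|\xi|)\ge\rho(\chi-1-\sigma/2).$$
The fit therefore starts to favor smaller perturbations at $\chi=1+\mathcal O(\sigma)$.

| Law of $\xi$ | $\operatorname{Cov}(\xi^2,\lvert\xi\rvert)$ | $\sigma$ at which $\chi=1$ |
|---|---|---|
| Uniform on $[-\sigma,\sigma]$ | $\sigma^3/12$ | 0.106 |
| Triangular on $[-\sigma,\sigma]$ | $2\sigma^3/45$ | 0.131 |
| Uniform on $\{-\sigma,0,\sigma\}$ | $2\sigma^3/9$ | 0.077 |
| Uniform on $\{-\sigma,\sigma\}$ | $0$ | none |

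*Table 1. Critical scales for $\rho=10^{-4}$, the value used by Gattami (2024). They are about ten times $\sqrt\rho$. The last row shows that a large third moment does not suffice for every law.*

## 4. Proofs of the Theorems

For a fit $Q$, define
$$\eta(w)=\frac2\rho\,\mathbb E\big[(y-Q(z))(w^\top z)_+\big]. \tag{6}$$
Adding a small atom to $\mu$ shows that $|\eta|\le1$ on the sphere. Rescaling $\mu$ shows that $\int\eta\,d\mu=\|\mu\|$. Therefore
$$|\eta(w)|\le|w|\ \text{ for all }w,\qquad \eta=\pm1\ \text{ on }\operatorname{supp}\mu_\pm. \tag{7}$$
In particular, if $|w|=\eta(w)=1$, then for every vector $e$ and every $h>0$,
$$\eta(w+he)+\eta(w-he)-2\eta(w)\le|w+he|+|w-he|-2\le h^2|e|^2. \tag{8}$$

### 4.1. Proof of Theorem 1

**Lemma 5.** *Let $\eta(w)=\sum_tp_t(w^\top z_t)_+$ satisfy $|\eta(w)|\le|w|$. Call $w^\perp$ tight if $|w|=\eta(w)=1$.*

*(a) If the $z_t$ are in general position, some $z_t$ lies on no tight hyperplane.*

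*(b) No finite family of tight hyperplanes covers every $z_t$ exactly $m\ge1$ times.*

*Proof.* Divide (8) by $h$ and let $h\downarrow0$. For every tight hyperplane this gives
$$\sum_{t:\,w^\top z_t=0}p_t|e^\top z_t|\le0\qquad\text{for all }e. \tag{9}$$

Suppose that (a) fails. A tight normal lies in the span of the data, because projecting it onto that span preserves $\eta$. By general position, the data points on its hyperplane are independent. Choosing $e$ to isolate one of them gives $p_t\le0$, and this applies to every $t$. If instead (b) fails, sum (9) over the family. In either case,
$$\sum_tp_t|e^\top z_t|\le0\qquad\text{for all }e.$$

Put $\ell=\frac12\sum_tp_tz_t$. Since $2\ell^\top e=\eta(e)-\eta(-e)$, we have $|\ell|\le1$. A tight normal $w$ satisfies
$$1=\ell^\top w+\tfrac12\sum_tp_t|w^\top z_t|\le\ell^\top w,$$
so $w=\ell$. Thus $\ell$ is a unit vector that lies in the span of the data and is orthogonal to every data point. This is impossible. ∎

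Suppose that Theorem 1 fails along a sequence $\varepsilon\to0$. The corresponding certificates have the form $\sum_tp_t(w^\top z_t')_+$.

Networks interpolate arbitrary values at distinct points: project onto a generic line and use a linear spline. Hence
$$p\mapsto\max_{|w|=1}\Big|\sum_tp_t(w^\top z_t)_+\Big|$$
is a norm. Replacing $z_t$ by $z_t'$ changes it by at most $\varepsilon\sum_t|p_t|$. By (7), the vectors $p$ are therefore bounded, and a subsequence converges to a certificate as in Lemma 5.

If a fit is not concave on the $\varepsilon$-ball around $z_t$, it has a positive neuron with $|w^\top z_t|\le\varepsilon$. So failure of (a) puts every $z_t$ on a tight hyperplane in the limit. Failure of (b) makes every $w_l^\perp$ tight. Both contradict Lemma 5. ∎

### 4.2. Preliminaries for One Input

**Lemma 6.** *Suppose that $G(x_i,u)=a_i+b_iu+\int_{\mathcal U}(u-\beta)_+\,d\pi_i(\beta)$ for signed measures $\pi_i$. On these states and $\mathcal U$, the function $G$ agrees with a network of norm at most $C\sum_i(|a_i|+|b_i|+\|\pi_i\|)$.*

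*Proof.* Choose a linear function $\psi$, and order the states, so that $\psi(x_{i+1})-\psi(x_i)\ge3c_u$. For $\beta\in[-2c_u,c_u]$, the neuron
$$(u-\beta+\psi(x)-\psi(x_i))_+$$
vanishes at earlier states, equals $(u-\beta)_+$ at $x_i$, and is affine in $u$ at later states. The values $\beta=-c_u$ and $\beta=-2c_u$ span the affine functions at $x_i$. Treat the states in order, each time cancelling the affine function inherited from earlier states. ∎

Write
$$z_i=(1,x_i,u_i),\qquad q_i(v)=Q(x_i,u_i+v),\qquad r_i(v)=y_i(u_i+v)-q_i(v).$$
Let $\nu_i$ be $2\omega_i/\rho$ times the law of $\xi_i$. Then
$$\eta(w)=\sum_i\eta_i(w^\top z_i,w_u),\qquad \eta_i(a,b)=\int r_i(v)(a+bv)_+\,d\nu_i(v).$$

If $\|y_i\|_{C^2}\le L$, Lemma 6 represents the mean targets exactly. Comparing objectives in (1) gives
$$\sum_i\omega_i\,\mathbb E\,r_i(\xi_i)^2+\rho\|\mu\|\le CL\rho. \tag{10}$$
In particular, each $r_i$ is bounded by $CL$ and is $CL$-Lipschitz. Integrating (7) against the networks of Lemma 6 also gives
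$$\Big|\int r_i\,\phi\,d\nu_i\Big|\le C\quad\text{for }\phi=1\text{ and for }\phi=(v-\beta)_+,\ \ u_i+\beta\in\mathcal U. \tag{11}$$

By genericity and compactness, there is $\tau\in(0,1]$ with the following property. If all $|u_i-u_i^\circ|\le\tau$, then for every unit vector $w$ the set
$$S(w)=\{j:|w^\top z_j|\le2\tau\}$$
has at most $n+1$ elements. For $i\in S(w)$, we can therefore choose $e$ with
$$e_u=0,\qquad |e|\le C,\qquad e^\top z_i=1,\qquad e^\top z_j=0\ \ (j\in S(w)\setminus\{i\}). \tag{12}$$
We also take $\tau$ so small that each $u_i^\circ$ is farther than $3\tau$ from the boundary of $\mathcal U$.

Call an interior offset $\beta$ a *convex point* of $q_i$ if $q_i$ is not concave on any neighborhood of $\beta$. Define *concave points* in the same way, with the roles reversed. Both sets are relatively closed.

A convex point is a limit of kink locations $-w^\top z_i/w_u$ of positive neurons with $w_u\ne0$. Otherwise all positive neurons would be affine near it. Likewise, a concave point is a limit of kink locations of negative neurons.

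### 4.3. Proof of Theorem 2

Suppose that there are counterexamples with $c_0\to0$. In each of them, $0$ is a convex point of every $q_i$. Put $s=(2c_0)^{1/4}$. By (2),
$$\int|v|^3d\nu_i\le s^4,\qquad \nu_i\{|v|\ge s\}\le s. \tag{13}$$
Constants may now depend on $L$ and $\Gamma$. Define
$$Z_i^+(\beta)=\int r_i\,(v-\beta)_+\,d\nu_i,\qquad Z_i^-(\beta)=\int r_i\,(\beta-v)_+\,d\nu_i,$$
and let $p_i=\int r_i\,d\nu_i$ and $g_i=\int r_iv\,d\nu_i$. By (11) and (13),
$$Z_i^+(\beta)-Z_i^-(\beta)=g_i-p_i\beta,\qquad |p_i|\le C,\qquad Z_i^\pm(\pm s)=\mathcal O(s). \tag{14}$$

**Step 1: kinks are almost extremal.** We claim that, for $|\beta|\le s$ and $|\beta'|\le2s$,
$$\begin{aligned}
Z_i^\pm(\beta')&\le Z_i^\pm(\beta)+C|\beta'-\beta| &&\text{if }\beta\text{ is a convex point},\\
Z_i^\pm(\beta')&\ge Z_i^\pm(\beta)-C|\beta'-\beta| &&\text{if }\beta\text{ is a concave point}.
\end{aligned} \tag{15}$$

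Let $w$ be a positive neuron with $b=w_u\ne0$ and with its kink at an offset $|\beta|\le2s$. Take $e$ from (12), and put $w'=w-b(\beta'-\beta)e$. In passing from $w$ to $w'$, the $i$th term of $\eta$ changes by
$$|b|\big(Z_i^{\operatorname{sign}b}(\beta')-Z_i^{\operatorname{sign}b}(\beta)\big).$$
The other terms indexed by $S(w)$ do not change.

For $j\notin S(w)$, the first argument of $\eta_j$ stays outside $(-\tau,\tau)$ along the segment from $w$ to $w'$. There $\eta_j(\cdot,b)$ has Lipschitz constant at most
$$|p_j|+\int_{|v|\ge\tau}|r_j|\,d\nu_j\le C.$$
Moreover, $\eta(w')-\eta(w)\le|w'|-1\le C|b||\beta'-\beta|$.

Dividing by $|b|$ proves the first inequality for one sign, and (14) gives it for the other. It extends to convex points by continuity. Negative neurons give the second inequality in the same way.

**Step 2: $Z_i^\pm(0)\le Cs$.** Drop the index $i$. By reflection, it suffices to treat $Z=Z^+$.

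By (14) and (15), $Z(\beta)\le Cs$ at every concave point in $[-s,s]$. We may therefore assume that $0$ is not a concave point. Let $\beta_-<0<\beta_+$ be the nearest concave points in $[-s,s]$, using $-s$ or $s$ if there is none on that side. Then $Z(\beta_+)\le Cs$. The function $q$ is convex on $[\beta_-,\beta_+]$, so
$$\tilde r(v)=r(v)-Lv^2/2$$
is concave there.

The one-sided derivatives of $Z$ at $\beta$ are $-\int_{v>\beta}r\,d\nu$ and $-\int_{v\ge\beta}r\,d\nu$. At a convex or concave point, (15) shows that one of them is at most $C$ and the other is at least $-C$. At $\pm s$, both are bounded by (13) and (14). Hence, for each $\beta\in\{\beta_-,0,\beta_+\}$, there is $t_\beta\in[0,1]$ such that
$$R(\beta)=\int_{v>\beta}r\,d\nu+t_\beta\,r(\beta)\,\nu\{\beta\}$$
satisfies $|R(\beta)|\le C$.

Cut $\nu$ at these three points, assigning the fraction $t_\beta$ of each atom to its right. Let $\nu^-$ and $\nu^+$ be the pieces on $[\beta_-,0]$ and $[0,\beta_+]$. Then
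$$\int r\,d\nu^+=R(0)-R(\beta_+)\le C,\qquad Z(0)-Z(\beta_\pm)=\int r|v|\,d\nu^\pm+\beta_\pm R(\beta_\pm).$$
Replacing $r$ by $\tilde r$ in the last integral costs only a third moment. By (13),
$$I_\pm:=\int\tilde r\,|v|\,d\nu^\pm=Z(0)-Z(\beta_\pm)+\mathcal O(s). \tag{16}$$
In particular, $Z(0)\le I_++Cs$.

Suppose first that $\tilde r(0)\ge0$. By concavity, there is $v_0\in[0,\beta_+]$ such that $\tilde r(v)(v-v_0)\le0$ on $[0,\beta_+]$. Thus
$$I_+\le v_0\int\tilde r\,d\nu^+\le v_0\int r\,d\nu^+\le Cs.$$

Suppose next that $\tilde r(0)<0$. A supergradient $\lambda$ at $0$ satisfies $|\lambda|\le C$, and $\tilde r(v)\le\lambda v$ on $[\beta_-,\beta_+]$. If $\lambda\le0$, then $I_+\le0$. If $\lambda>0$, then
$$I_-\le-\lambda\int v^2d\nu^-\le0,$$
and two cases remain.

- If $\beta_-$ is a concave point, then $Z(\beta_-)\le Cs$, and (16) gives $Z(0)\le Cs$.
- Otherwise $\beta_-=-s$. Applying (15) at $0$ and then (16) gives $I_-\ge-Cs$. Together with (13), this yields $\lambda\int(-v)_+^2\,d\nu\le Cs$. Balance now gives $I_+\le\lambda\int(v)_+^2\,d\nu\le Cs$.

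This proves the claim.

**Step 3: reduction to Lemma 5.** Equations (14) and (15) also give $Z_i^\pm(0)\ge-Cs$. Hence $g_i=\mathcal O(s)$. Step 2 and (15) give $Z_i^\pm\le Cs$ on $[-s,s]$.

Let $|b|\le1$ and let $a$ be bounded. If $|a|\ge s|b|$, then (13) and the bound on $g_i$ give
$$\eta_i(a,b)=p_i(a)_++\mathcal O(s).$$
If $|a|<s|b|$, then $\eta_i(a,b)=|b|Z_i^{\operatorname{sign}b}(-a/b)\le Cs$, while $p_i(a)_+=\mathcal O(s)$.

Put $\eta^0(w)=\sum_ip_i(w^\top z_i)_+$. On the unit sphere we have shown that $\eta\le\eta^0+Cs$, and that $|\eta-\eta^0|\le Cs$ wherever $\min_i|w^\top z_i|\ge s$.

Pass to a subsequence on which $p$ converges. The points converge to $z_i^\circ=(1,x_i,u_i^\circ)$. The limiting $\eta^0$ is bounded by $1$ in absolute value on a dense subset of the sphere, and hence on all of it.

Since $0$ is a convex point of $q_i$, each counterexample has a positive neuron orthogonal to $z_i$. At that neuron, $\eta^0\ge1-Cs$. Every $z_i^\circ$ therefore lies on a tight hyperplane of the limit, contradicting Lemma 5(a). ∎

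### 4.4. Proof of Theorem 3

Take $u^\circ=u^\star$ and $\sigma_0=\tau/4$. Put $\theta_k=\rho^{1/3}/\sigma_k\le K^{-1/3}\le1$. In Steps 1–3 we consider one episode, centered at $u_i=u_i^k$, and write $\sigma,\theta$ for $\sigma_k,\theta_k$. Its mean targets satisfy
$$|y_i-Q^\star(x_i,\cdot)|\le\gamma D_k,\qquad \|y_i\|_{C^2}\le L:=C(1+D_k),$$
where we take $L\ge1$. The normalizing constant in (4) is bounded above and away from zero.

**Step 1: a global estimate.** The action density is at least $\sigma^3/C$ on $\mathcal U$. So (10) gives $\int r_i^2\,dv\le CL\theta^3$.

If $h=\sup|r_i|$, then $|r_i|\ge h/2$ on an interval of length at least $h/(CL)$. Hence $h^3\le CL^2\theta^3$. Using (3), we obtain
$$\begin{gathered}
\sup|r_i|\le C\theta(1+D_k),\\
D_{k+1}\le\gamma D_k+C\theta(1+D_k),\qquad A_{k+1}^2\le C(D_k+\theta).
\end{gathered} \tag{17}$$

For the next two steps, assume that $A_k\le\sigma$ and that $D_k$ and $\theta$ are below small fixed constants. Then (17) gives $A_{k+1}\le\tau/4$.

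**Step 2: the fit cannot dip far below the target at a convex point.** We claim that
$$r_i(\beta)\le C\theta(\sigma^2+\beta^2)\quad\text{at every convex point with }|\beta|\le\tau/2. \tag{18}$$

Let $w$ be a positive neuron with $b=w_u\ne0$. Put $\beta_j=-w^\top z_j/b$, and suppose that $|\beta_i|\le\tau$. Apply (8) with step $h|b|$ and with $e$ from (12). After division by $|b|$,
$$\sum_j\int r_j(v)\big(h|e^\top z_j|-|v-\beta_j|\big)_+\,d\nu_j(v)\le Ch^2.$$
The terms with $j\in S(w)\setminus\{i\}$ vanish.

For $j\notin S(w)$ we have $|\beta_j|>2\tau$. On $|v|\ge\tau$, the density of $\nu_j$ is at most $C\sigma^3/\rho=C\theta^{-3}$, while $|r_j|\le C\theta$ by (17). For small $h$, each such term is therefore at least $-Ch^2\theta^{-2}$.

Divide by $h^2$ and let $h\downarrow0$. The product of $r_i(\beta_i)$ and the density of $\nu_i$ at $\beta_i$ is then at most $C\theta^{-2}$. By the second term of (4), this density is at least
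$$\frac{\theta^{-3}}{C(\sigma^2+\beta_i^2)}.$$
This proves the bound at kink locations, and continuity gives (18).

**Step 3: a local contraction.** Put $\ell=\sqrt\theta\,\sigma$ and
$$\phi(v)=(\ell-|u_i+v-u_i^\star|)_+.$$
This is a combination of three ReLU functions with coefficients $1,-2,1$. Hence $|\int r_i\phi\,d\nu_i|\le C$ by (11).

Its support lies in $|v|\le2\sigma$, so the Gaussian term of (4) gives
$$\int\phi\,d\nu_i\ge\frac{\ell^2}{C\rho\sigma}=\frac1{C\theta^2\sigma^2}.$$
There is therefore an action within $\ell$ of $u_i^\star$ at which $r_i\ge-C\theta^2\sigma^2$. By (3),
$$V_{k+1}(x_i)\le V^\star(x_i)+\gamma D_k+C\theta\sigma^2. \tag{19}$$

The smallest and largest minimizers of $Q_{k+1}(x_i,\cdot)$ are interior. They are convex points, because a function that is concave near an interior minimizer is constant near it.

Let $a$ be the distance of either one from $u_i^\star$. Its offset from $u_i$ is at most $\sigma+a\le\tau/2$. By (3) and (18),
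$$V_{k+1}(x_i)\ge V^\star(x_i)+\kappa a^2-\gamma D_k-C\theta(\sigma^2+a^2). \tag{20}$$
When $C\theta\le\kappa/2$, inequalities (19) and (20) give
$$D_{k+1}\le\gamma D_k+C\theta_k\sigma_k^2,\qquad A_{k+1}^2\le C(D_k+\theta_k\sigma_k^2). \tag{21}$$

**Step 4: iteration.** Let $\sigma$ again denote the final scale. Choose a small $\varepsilon>0$ and then a large $K$. Since $\sigma_{k+1}^2\ge\bar\gamma\sigma_k^2$ and $\bar\gamma>\gamma$, the bounds (21) preserve the conditions
$$D_k\le\varepsilon\sigma_k^2,\qquad A_k\le\sigma_k. \tag{22}$$
For small $\varepsilon$ and large $K$, these conditions imply the assumptions of Steps 2 and 3.

For large $K$, (17) gives
$$D_k\le\bar\gamma^{\,k-1}D_1+CK^{-1/3}.$$
Together with the bound on $A_{k+1}$ in (17), this establishes (22) at $k=k_0$, where $\sigma_k=\sigma_0$. Hence (21) holds for every $k\ge k_0$.

Finally, for these $k$,
$$\theta_k\sigma_k^2=\rho^{1/3}\sigma_k\le\rho^{1/3}\sigma+\sigma_0^2\bar\gamma^{\,k-k_0}.$$
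Summing the recursion (21) proves (5). ∎

### 4.5. Proof of Corollary 4

If $\sigma^3\ge K_1\rho$, then (5) gives $\limsup_kA_k^2\le CK_1^{-1/3}\sigma^2$. For large $K_1$ this is below $\sigma^2/4$, so late episodes are settled.

Conversely, suppose that an episode as in the second statement is settled. Take as reference action $u_i$ the smallest minimizer of $Q_{k+1}(x_i,\cdot)$. It is within $2c_1$ of $u_i^\star$, and it is a convex point.

Relative to $u_i$, the exploration is the law (4) shifted by at most $\sigma$. Both one-sided second moments are of order $\sigma^2$, and the third absolute moment is $\mathcal O(\sigma^3)$. The mean targets are bounded in $C^2$. For small $c_1$, this contradicts Theorem 2. ∎

## 5. Conclusions

We have studied when a globally trained ReLU network reproduces the controller that generated its data. Purely greedy episodes cannot sustain a nondegenerate unsaturated controller, however small the weight decay. For generic smooth problems with one input, balanced exploration needs
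$$\mathbb E|\xi|^3\gtrsim\rho .$$
Gaussian noise with a rare Cauchy component meets this bound and leads to a near-optimal controller from any initialization.

The sharp threshold is proved for finitely many states, and its sufficiency for exact expectations and undamped updates. It remains to find the episode length needed in Theorem 3, and the threshold for several inputs or a continuum of visited states.

## References

Anderson, B. D. O. Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica*, 1985.

Antos, A., Munos, R., and Szepesvári, C. Fitted Q-iteration in continuous action-space MDPs. *NeurIPS*, 2007.

Bach, F. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 2017.

Bradtke, S. J., Ydstie, B. E., and Barto, A. G. Adaptive linear quadratic control using policy iteration. *American Control Conference*, 1994.

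de Farias, D. P. and Van Roy, B. On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 2000.

Del Grande, L., Brune, C., and Carioni, M. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.

Gattami, A. Deep reinforcement learning: A convex optimization approach. arXiv:2402.19212, 2024.

Gaur, M., Aggarwal, V., and Agarwal, M. On the global convergence of fitted Q-iteration with two-layer neural network parametrization. *ICML*, 2023.

Haußmann, M., Çelikok, M. M., and Kandemir, M. Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791, 2026.

Mammen, E. and van de Geer, S. Locally adaptive regression splines. *Annals of Statistics*, 1997.

Mehta, P. and Meyn, S. Optimistic training and convergence of Q-learning – extended version. arXiv:2602.06146, 2026.

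Pilanci, M. and Ergen, T. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. *ICML*, 2020.

Williams, F., Trager, M., Silva, C., Panozzo, D., Zorin, D., and Bruna, J. Gradient dynamics of shallow univariate ReLU networks. *NeurIPS*, 2019.
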